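# Long-Time Dynamics of On-Line AdaTron Learning with Restricted Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how on-line AdaTron learning comes to an end when a perceptron with $N$ inputs is trained on $p=\alpha N$ examples, sampled with replacement. We take unit learning rate, a noise-free teacher and inputs uniform on the sphere, and send $N$ to infinity before the training time. For every $\alpha>0$ we prove that the training error after $s$ epochs is of exact order $e^{-s/4}$, while the mean squared violation is of order $e^{-s}$. The final field distribution has no $\delta$-peak at the decision boundary, and the fraction of examples within $\varepsilon$ of the boundary is of exact order $\sqrt\varepsilon$. The exponents come from a closure of the macroscopic laws which becomes exact at large times.

**Contents**

1. Introduction
2. From Microscopic to Macroscopic Laws
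3. Absence of a $\delta$-Peak
4. Closure of the Macroscopic Laws at Large Times
5. Application to the Training Error and the Final Fields
6. Discussion

## 1 Introduction

When the number of training examples is proportional to the number of inputs, examples recur and the student's fields cease to be Gaussian. Apart from solvable linear rules (e.g. Rae et al, 1998), our knowledge of on-line learning in this regime is of three kinds:

- *Approximate single-time laws.* Coolen and Saad (1998, 2000) took the field distribution as an order parameter. Its evolution involves a Green's function, which they evaluated with dynamical replica theory.
- *Exact two-time laws.* Heimel and Coolen (2001) reduced the dynamics to a single-example process with memory; see also Luo and Wong (2002). Following Celentano et al (2021) and Gerbelot et al (2024), Fan and Wang (2026) proved such a reduction for twice differentiable rules on bounded time intervals. They leave the long-time behaviour open.
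- *Convergence bounds.* The on-line version of the AdaTron rule (Anlauf and Biehl, 1989) is the relaxation method for linear inequalities of Agmon (1954) and Motzkin and Schoenberg (1954). With random sampling it converges exponentially, at a rate bounded in terms of a condition number (Leventhal and Lewis, 2010).

None of these says how learning ends for the AdaTron rule with unit learning rate, which Coolen and Saad (1998) simulated to illustrate non-Gaussian fields. Each correction leaves an example exactly on the decision boundary, and later corrections can push it back across. Does a finite fraction of the training set end up on the boundary? Does the training error vanish, and how fast? The convergence bounds control the size of the violations but not their number. The stationary analysis of Heimel and Coolen needs weight decay, which, as they note, drives the AdaTron weights to zero. For batch gradient descent on the same loss, with random labels, Hwang and Ikeda (2020) report a finite fraction of examples on the boundary.

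We answer these questions for the on-line rule. We assume a noise-free teacher, an initial overlap in $[0,1)$ and sampling with replacement. Our inputs are uniform on the sphere, whereas those of Coolen and Saad are binary. We let $N\to\infty$ first. Write $z$ for the student field multiplied by the label, and $s$ for the number of epochs. We prove that, for every $\alpha>0$,

$$
P\big(z(s)<0\big)\asymp e^{-s/4},\qquad E\,z(s)_-^2\sim{\rm const}\cdot e^{-s},\qquad P\big(z(\infty)\le\varepsilon\big)\asymp\sqrt\varepsilon .
$$

Here $z_-=\max(-z,0)$, and $\asymp$ means that the ratio stays between two positive constants as $s\to\infty$ or $\varepsilon\to0$. Neither $\alpha$ nor the condition number enters the exponents. We know of no earlier derivation of them, rigorous or heuristic.

The mechanism is as follows. At late times the loss is carried by a few examples which have not been shown for a long time. Their corrections act on all the others as a noise of amplitude $e^{-s/2}$. An example stays at the boundary only while this noise has the same sign at each of its presentations, and the probability of this decays as $e^{-s/4}$.

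Section 2 establishes the limit $N\to\infty$. In section 3 we exclude a $\delta$-peak, so that eventually few examples are near the boundary. In section 4 we show that the laws then close, once the field underlying the Green's function is added to the observables. Section 5 extracts the exponents and ends with the full statement.

## 2 From Microscopic to Macroscopic Laws

### 2.1 Definitions

The inputs $\xi^1,\dots,\xi^p$ are independent and uniform on the sphere $|\xi|^2=N$, with $p/N\to\alpha\in(0,\infty)$. We do not distinguish $p/N$ from $\alpha$. The teacher $B$ and the initial student $J(0)$ are non-random unit vectors with fixed overlap $R_0\in[0,1)$. We put

$$
y_\mu=B\cdot\xi^\mu,\qquad a_\mu={\rm sgn}(y_\mu)\,\xi^\mu,\qquad z_\mu=a_\mu\cdot J,\qquad b_\mu=(z_\mu)_- .
$$

Example $\mu$ is presented at the times of a unit-rate Poisson process $\mathcal N_\mu$, independently of everything else. Thus $s$ counts epochs, and the time of Coolen and Saad is $t=\alpha s$. At a presentation of $\mu$,

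$$
J\ \to\ J+b_\mu a_\mu/N . \tag{2.1}
$$

This is the orthogonal projection onto the half-space $a_\mu\cdot J\ge0$, so it never increases the distance between two weight vectors.

For $g\in\mathbb R^p$ we write $\langle g\rangle=p^{-1}\sum_\mu g_\mu$ and $\|g\|^2=\langle g^2\rangle$. Scalar functions act componentwise. The *fraction* of a set of examples is its size divided by $p$. Expectation at finite $N$ is $\mathbb E$. The positive constants $c,C$ depend only on $\alpha$ and $R_0$, and never on time.

Let $K_{\mu\nu}=a_\mu\cdot a_\nu/N$ and $H=K-1$, so that $H$ has zero diagonal. If $m_\mu(s)$ is the sum of the corrections $b_\mu$ made up to time $s$, then $z(s)=z(0)+m(s)+Hm(s)$. Besides $z$ we follow

$$
\zeta=Hb,\qquad Y=z+\zeta .
$$

The Green's function term of Coolen and Saad is, up to a factor, the conditional mean of $\zeta$ given the student and teacher fields.

Fix $s$, and put $\Delta m(\tau)=m(s+\tau)-m(s)$ and $w(\tau)=H\Delta m(\tau)$. Let $s+\tau_i$ be the presentation times after $s$ of the example under consideration. Its own component of $w$ does not jump at these times. Induction over them gives

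$$
z(s+\tau)=z(s)+w(\tau)+\Delta m(\tau),\qquad \Delta m(\tau)=\max_{\tau_i\le\tau}\big(z(s)+w(\tau_i)\big)_- , \tag{2.2}
$$

with $\Delta m=0$ before the first presentation.

For predictable $g$ with $\mathbb E\|g\|^2$ bounded, compensating the Poisson processes gives, on an interval of length $\tau$,

$$
\mathbb E\Big\|\int g\,d\mathcal N\Big\|^2\le2(1+\tau)\int\mathbb E\|g\|^2,\qquad \Big\langle\int g\,d\mathcal N\Big\rangle=\int\langle g\rangle+o(1). \tag{2.3}
$$

The error is a martingale of variance $O(1/N)$, so it is small uniformly on bounded intervals.

### 2.2 A Priori Bounds

**Lemma 1.** *With probability tending to one:*

*(a) $\|K\|_{\rm op}\le C$.*

*(b) For fixed $\theta<\frac12$, every principal submatrix of $H$ indexed by a set of fraction at most $\theta$ has norm at most $C\sqrt{\theta\log(1/\theta)}$.*

*(c) $|N^{-1}\sum_\mu\lambda_\mu a_\mu|\ge c\|\lambda\|$ for all $\lambda\ge0$.*

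*Proof.* The non-zero singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Normalizing the rows multiplies them by $1+o(1)$, and their signs are immaterial. This gives (a). A union bound over subsets gives (b), the restricted isometry property of Candès and Tao (2005).

For (c), let $\|\lambda\|=1$ and fix $\theta$ so that the bound in (b) is below $\frac12$. The entries of $\lambda$ exceeding $\theta^{-1/2}$ have fraction at most $\theta$. If the remaining entries have norm below a small constant $\epsilon$, then (a) and (b) suffice. Otherwise $\langle\lambda\rangle\ge\epsilon^2\sqrt\theta$, and the component of the sum along $B$ is

$$
\alpha\langle\lambda|y|\rangle\ge\alpha\delta\Big(\langle\lambda\rangle-\langle1_{|y|<\delta}\rangle^{1/2}\Big)\ge c
$$

for a small constant $\delta$. ∎

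We work on this event from now on. Write $J^\perp$ for the part of $J$ orthogonal to $B$.

**Lemma 2.** *(a) For all $s'\ge s$,*
$$|J(s')-J(s)|+\|m(s')-m(s)\|+\|z(s')-z(s)\|\le C\|b(s)\|.$$

*(b) On any bounded time interval, $c\le|J^\perp|\le|J|\le1$ with probability tending to one.*

*(c) On any bounded time interval, all moments of $z_\mu$ and $m_\mu$ are bounded uniformly in $N$.*

*Proof.* (a) We use the argument of Hoffman (1952). Let $J^*$ be the projection of $J(s)$ onto the cone $\{a_\mu\cdot J\ge0\ \forall\mu\}$. Then $J^*-J(s)=N^{-1}\sum\lambda_\mu a_\mu$, with $\lambda\ge0$ and $\lambda_\mu a_\mu\cdot J^*=0$. Hence

$$
|J^*-J(s)|^2=-\alpha\langle\lambda z(s)\rangle\le\alpha\|\lambda\|\,\|b(s)\| ,
$$

and Lemma 1(c) gives $|J^*-J(s)|\le C\|b(s)\|$. Later updates fix $J^*$, so they do not increase the distance to it. This bounds the first term. Lemma 1(c) bounds the second, since $m$ increases, and Lemma 1(a) the third.

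(b) Each update lowers $|J|^2$ by $b_\mu^2/N$, so $|J|\le1$. Next,

$$
J(0)\cdot J=1+\alpha\langle m\,z(0)\rangle,\qquad B\cdot J=R_0+\alpha\langle m|y|\rangle .
$$

For a large constant $M$, the part of $z(0)$ on $\{|z(0)|>M|y|\}$ has small norm. As $\|m\|\le C$, we get $J(0)\cdot J\ge\frac12-M\,B\cdot J$, and so $|J|\ge c$.

To bound the angle with $B$, run the algorithm with each of the $2^p$ possible labellings. This produces $O(N2^p)$ vectors which do not depend on $B$. By rotation invariance we may take the part of $B$ orthogonal to $J(0)$ to have a uniformly random direction. A given non-zero vector then lies within angle $\epsilon$ of $\pm B$ with probability at most $(C\epsilon)^{N-2}$. A union bound with a small constant $\epsilon$ completes the proof.

(c) Let $\tilde J$ be the run in which example 1 is never presented. It is independent of $a_1$ and $\mathcal N_1$. Since projections do not increase distances,

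$$
|J-\tilde J|\le m_1/\sqrt N,\qquad |z_1-a_1\cdot\tilde J|\le m_1 . \tag{2.4}
$$

After $n$ presentations at times $s_j$ we therefore have $m_1\le2^n\max_j|a_1\cdot\tilde J(s_j)|$. Here $n$ is Poisson and $|\tilde J|\le1$, so all moments are bounded. ∎

### 2.3 The Limit $N\to\infty$

We use the following form of the state evolution of Bayati and Montanari (2011), due to Yang (2020). Let $\Xi$ be a standard Gaussian matrix with both dimensions proportional to $N$. Start from vectors with i.i.d. Gaussian components, independent of $\Xi$. Apply a fixed finite sequence of multiplications by $\Xi/\sqrt N$ or its transpose, and of componentwise polynomially bounded functions of earlier vectors. Then the empirical average of any polynomially bounded function of the resulting components converges to a non-random limit.

**Lemma 3.** *For any fixed times $s_i$, the joint empirical law of $(|y_\mu|,z_\mu(s_i),m_\mu(s_i),\zeta_\mu(s_i))$ converges in probability, with its second moments, to a non-random limit. So do the overlaps of $B$ and the $J(s_i)$.*

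*Proof.* We discretize time, as do Celentano et al (2021) and Fan and Wang (2026). Let $n^k_\mu\in\{0,1\}$ indicate whether $\mu$ is presented in $(k\delta,(k+1)\delta]$, and set

$$
m^{k+1}=m^k+n^k(z^k)_-,\qquad z^k=z(0)+Km^k .
$$

This is the equation $dm=z_-\,d\mathcal N$ with the integrand frozen in each interval and switched off after the first presentation. Each change alters the integrand by $O(\delta)$ in mean square. By (2.3) and Gronwall's inequality, the mean square error on a bounded interval is $O(\delta)$, uniformly in $N$. It therefore suffices to treat fixed $\delta$.

Replacing spherical by Gaussian inputs changes $K$ and $z(0)$ by $o(1)$ in norm. Then $K=(|y||y|^T+\Xi\Xi^T)/N$ and $z(0)=R_0|y|+\Xi J(0)^\perp$, with $\Xi$ independent of $y$. By rotation we may give $J(0)^\perp$ equal components. The $n^k_\mu$ can be written as functions of independent Gaussians. The quoted result now applies by induction on $k$, with the scalar $\langle|y|m^k\rangle$ replaced by its limit at each step. The overlaps are linear combinations of second moments of $|y|$, $z$ and $m$. ∎

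From now on $P$ and $E$ refer to the limiting process $(z(s),m(s),\zeta(s))$. We put

$$
E_{\rm t}(s)=P(z(s)<0),\qquad D(s)=E\,z(s)_-^2,\qquad \sigma(s)=\sqrt{\alpha D(s)},\qquad h(s)=\zeta(s)/\sigma(s).
$$

The decrease of $|J|^2$ gives $\int_0^\infty D\le1/\alpha$, and Lemma 2(a) gives $D(s')\le CD(s)$ for $s'\ge s$. Hence $D\to0$, and the $L^2$ limits $z(\infty)\ge0$ and $m(\infty)$ exist. For $s\le s'\le\infty$,

$$
E\,(z(s')-z(s))^2+E\,(m(s')-m(s))^2+E\,\zeta(s)^2\le CD(s). \tag{2.5}
$$

The examples not yet presented have fraction $e^{-s}$ and are independent of $J(s)$. By Lemma 2(b),

$$
D(s)\ge P(z(s)\le-1)\ge ce^{-s}. \tag{2.6}
$$

### 2.4 Dynamics with Frozen Violations

Fix $s$. Let $b^0_\mu(\tau)$ equal $b_\mu(s)$ until $\mu$ is next presented and zero afterwards, and put $\zeta^0=Hb^0$. With $W$ a Brownian motion, define

$$
dX_\tau=-\tfrac12X_\tau\,d\tau+dW_\tau,\qquad X_0=h(s),\qquad Z_\tau=e^{-\tau/2}X_\tau . \tag{2.7}
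$$

**Lemma 4.** *Fix $L$. Record for each example $z_\mu(s)$, its times $\tau_i\le L$, and $\zeta^0_\mu$ at $0$, at the $\tau_i$ and at $L$. The empirical law of these data converges in probability. In the limit $\zeta^0=\sigma(s)Z$, and $W$, the Poisson times and $(z(s),\zeta(s))$ are independent.*

*Proof.* Condition on the training set and on the history up to $s$. Then $\zeta^0_\mu(\tau)$ is a sum of independent terms, with mean $e^{-\tau}\zeta_\mu(s)$ and

$$
{\rm Cov}\big(\zeta^0_\mu(\tau),\zeta^0_{\mu'}(\tau')\big)=\big(e^{-\max(\tau,\tau')}-e^{-\tau-\tau'}\big)\Sigma_{\mu\mu'},\qquad \Sigma=H\,{\rm diag}(b^2)\,H .
$$

The time factor is the covariance of $Z$. The terms are uniformly small, since with high probability $\max|H_{\mu\nu}|\le N^{-1/3}$ and $\max b_\nu\le N^{1/10}$. Also ${\rm tr}\,\Sigma^2\le C\sum_\nu b_\nu^4=O(N)$, so $\Sigma_{\mu\mu'}\to0$ for most pairs.

For the diagonal of $\Sigma$ (cf. El Karoui, 2010), let $M_{\mu\nu}=H_{\mu\nu}^2-1/N$ for $\mu\ne\nu$, and $M_{\mu\mu}=0$. The variables $NM_{\mu\nu}$ have bounded moments. For distinct indices, the fourth moments of the sphere give

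$$
\mathbb E[M_{\mu\lambda}M_{\lambda\nu}\mid\xi^\mu,\xi^\nu]=\frac{2M_{\mu\nu}}{N(N+2)} .
$$

Thus $\mathbb E(M^2)_{\mu\nu}^2$ is $O(N^{-3})$ off the diagonal and $O(N^{-2})$ on it. So $\mathbb E\,{\rm tr}M^4\to0$, whence $\|Mb^2\|\to0$ and $\Sigma_{\mu\mu}\to\alpha D(s)$ for most $\mu$.

Now apply Lindeberg's theorem to a typical pair $\mu,\mu'$, given their own presentation times, which affect only two terms. It shows that the empirical average of a bounded Lipschitz function has the stated limiting mean and vanishing variance. ∎

**Lemma 5.** *(a) $P(z(s)=0)=0$ for every finite $s$.*

*(b) There is a constant $\delta>0$, independent of $s$, such that $\liminf_N\mathbb E|J(s+\tau)-V|^2\ge cD(s)$ for all $\tau\in[\delta/2,\delta]$ and all vectors $V$ determined by the training set and the history up to $s$.*

*Proof.* Condition as before and let $\tau\le1$. By (2.3) and Lemma 2(a), $\mathbb E\|w(\tau)\|^2\le C\tau\|b(s)\|^2$. By (2.2), $|\Delta m-(b(s)-b^0)|\le\max_{\tau_i\le\tau}|w(\tau_i)|$. Hence

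$$
\mathbb E\big\|\Delta m(\tau)-(b(s)-b^0(\tau))\big\|^2\le C\tau^2\|b(s)\|^2 . \tag{2.8}
$$

The vector $N^{-1}\sum_\mu(b_\mu(s)-b^0_\mu(\tau))a_\mu$ has total variance $\alpha e^{-\tau}(1-e^{-\tau})\|b(s)\|^2$. For small $\tau$ this dominates the error (2.8), which proves (b).

For (a), an example not presented in $(s,s+\tau]$ has $z(s+\tau)=Y(s)-\zeta^0(\tau)$, up to an error of mean square $O(\tau^2)$. By Lemma 4 and (2.6), the main term contains an independent Gaussian of variance at least $ce^{-s}\tau$. Cutting the error at $\tau^{3/4}$ gives $P(z(s+\tau)=0)=O(\tau^{1/4})$. Let $\tau\to0$ with $s+\tau$ fixed. At time zero the claim is clear. ∎

In particular, the training error at finite $N$ converges to $E_{\rm t}(s)$.

## 3 Absence of a $\delta$-Peak

### 3.1 Cavity Calculation of the Response

The process below has the form found by Heimel and Coolen (2001). We derive it because our rule is not smooth, and because we need its response kernel to be positive semi-definite.

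Let $R(s)=\lim_N B\cdot J(s)$, and let $u$ be the centred Gaussian process with covariance $\lim_N J^\perp(s)\cdot J^\perp(s')$. It has continuous paths, since $E(u(s)-u(s'))^2\le C|s-s'|$. Let $y$ be standard Gaussian and $s_1<s_2<\dots$ a unit-rate Poisson process, all three independent. Put $U(s)=R(s)|y|+u(s)$.

**Lemma 6.** *There is a continuous curve of unit vectors $\omega(s)$ in a Hilbert space such that $(z,m)$ has the finite-dimensional laws of*

$$
z(s)=U(s)+\sum_{s_j\le s}k_j\,\omega(s)\cdot\omega(s_j),\qquad m(s)=\sum_{s_j\le s}k_j,\qquad k_j=z(s_j-)_- . \tag{3.1}
$$

*Proof.* Let $\tilde J$, with fields $\tilde z$, be the run without example 1. To a presentation of $\nu$ in this run attach the orthogonal projection $1-1_{\tilde z_\nu<0}\,a_\nu a_\nu^T/N$. Let $\Pi(s,s')$ be the ordered product over $(s',s]$, and put $\chi_N(s,s')=\chi_N(s',s)=N^{-1}{\rm tr}\,\Pi(s,s')$.

*Linearization.* Let $k_j$ be the true corrections of example 1, made at times $s_j$. Put

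$$
v(s)=N^{-1}\sum_{s_j\le s}k_j\,\Pi(s,s_j)a_1,\qquad \rho=J-\tilde J-v .
$$

Presentations of example 1 leave $\rho$ unchanged. At a presentation of $\nu\neq1$, the new value of $\tilde J+v$ differs from the image of the old one under (2.1) by $\gamma_\nu a_\nu/N$, where

$$
|\gamma_\nu|\le|a_\nu\cdot v|\;1\{|\tilde z_\nu|\le|a_\nu\cdot v|\}.
$$

The map (2.1) increases neither the length of a difference nor the size of its component along $a_\nu$. So $|\rho|^2$ grows by at most $((a_\nu\cdot\rho)^2+2\gamma_\nu^2)/N$, and

$$
\frac d{ds}\mathbb E|\rho|^2\le C\,\mathbb E|\rho|^2+\frac2N\,\mathbb E\sum_\nu\gamma_\nu^2 .
$$

The variables $\sqrt N\,a_\nu\cdot v$ have bounded moments, because $a_1$ is independent of $\Pi$ and $a_\nu$. By (2.4) and Lemma 5(a), the indicator in $\gamma_\nu$ tends to zero in probability. Hence $\mathbb E\sum\gamma_\nu^2\to0$ boundedly, and $N\,\mathbb E|\rho|^2\to0$.

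The quadratic form $a_1\cdot\Pi a_1/N$ has conditional mean $\chi_N$ and variance $O(1/N)$. Therefore

$$
z_1(s)=a_1\cdot\tilde J(s)+\sum_{s_j\le s}k_j\,\chi_N(s,s_j)+o(1).
$$

Conditioning on $\mathcal N_1$ gives the same at the times $s_j-$. Given the run $\tilde J$, the first term converges in law to $U$.

*Positivity.* This is the argument of Sz.-Nagy (1953) for contractions. For $t_1<\dots<t_n$ and real $\lambda_i$, let $V_j=\sum_{i\le j}\lambda_i\Pi(t_j,t_i)$. Since $V_j=\Pi(t_j,t_{j-1})V_{j-1}+\lambda_j$,

$$
N^{-1}{\rm tr}\,V_j^TV_j\le N^{-1}{\rm tr}\,V_{j-1}^TV_{j-1}+2\lambda_j\sum_{i<j}\lambda_i\chi_N(t_j,t_i)+\lambda_j^2 .
$$

Summing over $j$ gives $\sum_{ij}\lambda_i\lambda_j\chi_N(t_i,t_j)\ge0$.

*The limit.* Each factor of $\Pi$ changes $\chi_N$ by at most $1/N$. Along a subsequence, $\chi_N$ therefore converges in law, locally uniformly, to a Lipschitz positive semi-definite kernel $\chi$ with unit diagonal.

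By (2.4) and Lemma 5(a), the product built from the full run differs from $\Pi$ in $o(N)$ factors, hence by rank $o(N)$. Its kernel has the same limit $\chi$, and it is symmetric in the examples. Exchangeability and Lemma 3 then show that $(z_1,m_1)$ is asymptotically independent of $\chi$. So almost every realization of $\chi$ yields the correct law. Fix one, and write it as $\omega(s)\cdot\omega(s')$. ∎

### 3.2 The Final Field

**Proposition 7.** *$z(\infty)>0$ almost surely.*

*Proof.* We use the representation (3.1). We first show that late corrections have a lasting positive effect, and then that this is incompatible with an atom.

Let $\Omega=\sum_jk_j\omega(s_j)$, so that $|\Omega|\le m(\infty)\in L^2$. Let $\mathcal T$ be the bounded map $\omega\mapsto\omega\cdot\Omega$ into $L^2$. By (2.5) and Lemma 2(a),

$$
\mathcal T\omega(s)\to z(\infty)-U(\infty)\quad\text{in }L^2 .
$$

Project $\omega(s)$ onto $(\ker\mathcal T)^\perp$. These projections are bounded, and all their weak limit points have the same image under $\mathcal T$. They therefore converge weakly to some $\bar\omega\in(\ker\mathcal T)^\perp$. With $\beta(s)=\bar\omega\cdot\omega(s)$ we obtain

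$$
z(\infty)=U(\infty)+\sum_j\beta(s_j)k_j,\qquad |\beta|\le1,\qquad \beta(s)\to|\bar\omega|^2 . \tag{3.2}
$$

If $\bar\omega=0$, then $z(\infty)=U(\infty)$, which has no atom by Lemma 2(b). We may thus assume $\beta(s)\ge\beta_0>0$ for large $s$.

Let $A=\{z(\infty)=0\}$. Choose events $A_s$, determined by $y$ and by $u$ and the presentations up to time $s$, with $P(A\triangle A_s)\to0$. Let $F_s$ be the event that the first presentation $s'$ after $s$ lies in $[s+\delta/2,s+\delta]$. It is independent of $A_s$ and has a constant probability $q>0$.

On $F_s$, given the presentation times, let $g$ be the part of $u(s')$ independent of $u|_{[0,s]}$, normalized to unit variance. By Lemma 5(b), $E[g\,u(s')]\ge c\sqrt{D(s)}$. For fixed $M$, define the shifts

$$
\Gamma_\pm:\quad u(\cdot)\to u(\cdot)\pm M\,E[g\,u(\cdot)]
$$

on $F_s$, and let them be the identity elsewhere. They change nothing up to time $s$. Their Cameron–Martin densities have second moment at most $e^{M^2}$, so

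$$
P(A_s\setminus\Gamma_\pm^{-1}A)\le e^{M^2/2}P(A_s\setminus A)^{1/2}\to0 .
$$

Hence $F_s\cap A\cap\Gamma_+^{-1}A\cap\Gamma_-^{-1}A$ has probability tending to $qP(A)$.

On this event, (3.2) vanishes for the original path and for both shifted paths. Take the second difference. The term $U(\infty)$ and the corrections before $s$ cancel, leaving

$$
I\circ\Gamma_++I\circ\Gamma_-=2I,\qquad I=\sum_{s_j>s}\beta(s_j)k_j\ge0 .
$$

Under $\Gamma_-$, the correction at $s'$ is at least $cM\sqrt{D(s)}-|z(s'-)|$. Using $z(\infty)=0$ we get

$$
cM\sqrt{D(s)}\le\frac2{\beta_0}\big(m(\infty)-m(s)\big)+|z(s'-)-z(s)|+|z(s)-z(\infty)| .
$$

By (2.5), the right side has second moment $O(D(s))$ on $F_s$, uniformly in $M$. For the middle term, bound its square by the sum over all presentations in $(s,s+\delta]$ and compensate. Chebyshev's inequality gives $qP(A)=O(M^{-2})$, and so $P(A)=0$. ∎

## 4 Closure of the Macroscopic Laws at Large Times

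### 4.1 Comparison with a Markov Process

We measure the population near the boundary by

$$
\psi(s,\Lambda)=P\big(\min(z(s),Y(s))\le\Lambda\sigma(s)\big).
$$

By Proposition 7 and (2.5), $\psi(s,\Lambda)\to0$ for each fixed $\Lambda$. We now show that $(Y,\zeta)$ obeys a closed law when $\psi$ is small.

Measure all fields in units of $\sigma(s)$. With $Z$ as in (2.7) and independent Poisson times $\tau_i$, the closed law is

$$
\hat Y_\tau=\max\big(\{Y(s)\}\cup\{Z_{\tau_i}:\tau_i\le\tau\}\big),\qquad \hat z_\tau=\hat Y_\tau-Z_\tau . \tag{4.1}
$$

We write $\theta=e^{-\ell}$, and use $\lesssim$ for inequality up to a factor $C\ell^C$.

**Lemma 8.** *Let $\ell$ exceed a large constant, let $\psi(s,\ell^2)\le\theta$, and let $0\le L\le\ell$. Then, in units of $\sigma(s)$:*

*(a) For $M\ge\ell$, and for every event $F$ with $P(F)\le\theta$,*
$$
P(|h|>M)\lesssim\theta/M^2,\qquad E[h^2;F]\lesssim\theta,\qquad E[(1+|h|)^{1/2};F]\lesssim\theta^{1/4}P(F)^{3/4}.
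$$

*(b) $|\sigma(s+L)-e^{-L/2}|\lesssim\theta^{1/2}$.*

*(c) There is a coupling in which*
$$|Y(s+L)-\hat Y_L|+|\zeta(s+L)-Z_L|\le C\theta^{1/3}$$
*outside an event of probability $\lesssim\theta^{4/3}$.*

*Proof.* We work at finite $N$, with $s$ and $\ell$ fixed. Let $g$ be supported on a fraction at most $3\theta$, and let $F$ be any set of fraction at most $2\theta$. Lemma 1(b) gives

$$
\|1_FHg\|^2\le C\theta\ell\,\|g\|^2 . \tag{4.2}
$$

Taking $F$ inside $\{|Hg|>\epsilon\}$ shows first that this set has fraction below $\theta$, and then that

$$
\langle1_{|Hg|>\epsilon}\rangle\le C\theta\ell\,\|g\|^2/\epsilon^2,\qquad\text{provided }\epsilon^2>C\ell\|g\|^2 . \tag{4.3}
$$

The choice $g=b(s)$, together with Hölder's inequality, gives (a).

*Few examples are corrected.* Let $\mathcal S(\tau)$ consist of the examples with $z(s)\le\ell^2$, and those with $|w(\tau_i)|>\ell^2$ at one of their own times $\tau_i\le\tau$. By (2.2) it contains the support of $\Delta m(\tau)$. Initially its fraction is at most $\theta+o(1)$.

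We have $\|\Delta m\|\le C$ by Lemma 2(a). So as long as the fraction of $\mathcal S$ is at most $2\theta$, (4.3) gives $\langle1_{|w|>\ell^2}\rangle\le C\theta/\ell^3$. By (2.3), the fraction of $\mathcal S$ then grows by at most $C\theta/\ell^2+o(1)$ up to time $\ell$. It therefore stays below $2\theta$.

*The violations are nearly frozen.* Let $d(\tau)=(z(s)+w(\tau))_--b(s)$. Then $|d|\le|w|$, and $d$ vanishes unless $z(s)\le\ell^2$ or $|w(\tau)|>\ell^2$. By (4.2), $\|d(\tau)\|^2\lesssim\theta$.

Let $d^*(\tau)$ be the largest of $|d(\tau)|$ and the $|d(\tau_i)|$ with $\tau_i\le\tau$. It is supported on a fraction at most $3\theta$. By (2.3) and Lemma 2(c), $\|d^*\|^2\lesssim\theta$. Equation (2.2) implies

$$
\Delta m(\tau)+b(s+\tau)=\max\big(\Delta m(\tau),\,b(s)+d(\tau)\big),
$$

and $\Delta m(\tau)=b(s)+\max_{\tau_i\le\tau}d(\tau_i)$ once the example has been presented. Hence the vectors

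$$
g_1=\Delta m-(b(s)-b^0),\qquad g_2=b(s+\tau)-b^0
$$

satisfy $|g_1|,|g_2|\le2d^*$. Since $\|b^0(L)\|^2\to e^{-L}D(s)$, this proves (b).

*The errors affect few examples.* We have

$$
w=\zeta(s)-\zeta^0+Hg_1,\qquad \zeta(s+\tau)=\zeta^0+Hg_2 .
$$

By (4.3), at each time $|Hg_1|$ and $|Hg_2|$ are at most $\theta^{1/3}$ outside a fraction $\lesssim\theta^{4/3}$. By (2.3), all but a fraction $\lesssim\theta^{4/3}$ of the examples obey these bounds at time $L$ and at each of their own presentations.

Finally, $z(s+L)$ in (2.2) is a 2-Lipschitz function of the values of $w$ at those times, in the maximum norm. Replacing $w$ by $\zeta(s)-\zeta^0$ turns (2.2) into (4.1), with $\zeta^0$ in place of $Z$. By Lemma 4, any limit point of the joint empirical law is the required coupling. ∎

### 4.2 Explicit Solution of the Persistence Problem

By (4.1), everything depends on the events

$$
S(\kappa,T)=\{Z_{\tau_i}\le\kappa\ \text{ for all }\tau_i\le T\}.
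$$

For $\kappa=0$ this is the survival of an Ornstein–Uhlenbeck process killed at unit rate while positive. Such problems lead to parabolic cylinder functions (Majumdar and Bray, 2002). At our killing rate the eigenvalue is rational. Define

$$
f(h)=\begin{cases}\displaystyle\int_0^\infty x^{1/2}e^{-x^2/2-hx}\,dx,&h\ge0,\\[3mm] \displaystyle\frac12\int_0^\infty x^{-3/2}\big(1-e^{-x^2/2+hx}\big)\,dx,&h\le0.\end{cases}
$$

Integration by parts shows that the two branches have the same value and slope at $0$, and that

$$
\tfrac12f''-\tfrac12hf'-1_{h>0}\,f=-\tfrac14f . \tag{4.4}
$$

The function $f$ is positive and decreasing, and $f'$ and $f'/f$ are bounded. It is of order $(1+|h|)^{1/2}$ on the left and $(1+h)^{-3/2}$ on the right.

**Lemma 9.** *Let $X_0=h$ be given, and let $0\le\kappa\le e^{-T/2}$. Then:*

*(a) $E[f(X_T);S(0,T)]=e^{-T/4}f(h)$.*

*(b) $P(S(\kappa,T))\le Ce^{-T/4}(1+|h|)^{1/2}$.*

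*(c) If $|h|\le e^{T/2}$, then*
$$
E[1+X_T^2;S(\kappa,T)]\le Ce^{-T/4}f(h),\qquad P\big(S(0,T),\,|X_T|\le C\big)\ge ce^{-T/4}f(h).
$$

*Proof.* Let $\tilde X_\tau=X_\tau-\kappa e^{\tau/2}$, which has drift $-\tilde X/2-\kappa e^{\tau/2}$. Given $X$, the event $S(\kappa,T)$ has probability $\exp(-\int_0^T1_{\tilde X>0})$. By (4.4) and Itô's formula,

$$
e^{T/4}\,\frac{f(\tilde X_T)}{f(\tilde X_0)}\,\exp\int_0^T\Big(\kappa e^{\tau/2}\frac{f'}f(\tilde X_\tau)-1_{\tilde X_\tau>0}\Big)d\tau
$$

is the stochastic exponential of $\int(f'/f)(\tilde X)\,dW$. Use it as the density of a new measure, with expectation $E^*$. Since $\int_0^T\kappa e^{\tau/2}d\tau\le2$, every $g\ge0$ satisfies

$$
E[g(X_T);S(\kappa,T)]\asymp e^{-T/4}f(h)\,E^*\big[g(X_T)/f(X_T)\big],
$$

with universal constants, and with equality for $\kappa=0$.

By Girsanov's theorem the new measure adds a bounded drift. So under it $X_T$ is $e^{-T/2}h$ plus a centred Gaussian of variance at most one, plus a bounded term. The claims now follow from the growth of $f$ stated above. ∎

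## 5 Application to the Training Error and the Final Fields

### 5.1 Upper Bound

Assume the hypothesis of Lemma 8. Let $\sqrt\ell\le L\le\ell/3$ and $\kappa=4\ell^3e^{-L/2}$. By parts (b) and (c), an example counted by $\psi(s+L,\ell^3)$ has $\hat Y_L\le\kappa$ or $X_L>\ell^3$, unless the coupling fails. By part (a) with $M=e^{L/2}$, we have $P(X_L>\ell^3)\lesssim\theta e^{-L}$. Thus

$$
\psi(s+L,\ell^3)\ \lesssim\ P(\hat Y_L\le\kappa)+\theta e^{-L}\ \lesssim\ \theta e^{-L/4}. \tag{5.1}
$$

For the last step, note that $\hat Y_L\le\kappa$ requires $Y(s)\le\kappa$, which has probability at most $\theta$. It also requires $S(\kappa,2\log(1/\kappa))$. Lemmas 9(b) and 8(a) then apply.

Choose a large $\ell_0$, and then $s_0$ with $\psi(s_0,\ell_0^2)\le e^{-\ell_0}$. Put $\ell_s=\ell_0+(s-s_0)/5$. By (5.1), the property $\psi(s,\ell_s^2)\le e^{-\ell_s}$ passes from $s$ to $s+L$, even with the larger threshold $\ell_s^3$. Such steps reach every large time. Define

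$$
r=\liminf_{s\to\infty}\Big(-\frac1s\log\psi(s,s^2)\Big).
$$

We have just shown $r\ge\frac15$, and (2.6) gives $r\le1$.

From now on we apply Lemma 8 at each large $s$ with

$$
\theta=\max\big(\psi(s,s^2),e^{-rs}\big)=e^{-rs+o(s)} .
$$

This is permitted because $\ell\le s$. Taking $L=s/100$ in (5.1) gives $1.01\,r\ge r+\frac1{400}$, that is,

$$
r\ge\tfrac14 . \tag{5.2}
$$

For $L\le1$, Lemma 8(b) gives $e^{L/2}\sigma(s+L)/\sigma(s)=1+O(e^{-cs})$. These errors are summable, so

$$
e^sD(s)\to D_*\in(0,\infty). \tag{5.3}
$$

### 5.2 Lower Bound

The errors in Lemma 8 could still deplete the surviving population, if that population sat very close to $Y=0$. The examples not yet presented prevent this. Let $n(s)=P(Y(s)\le0)$.

**Lemma 10.** *For large $s$ and $\epsilon\le s^{-1/2}$,*

$$
n(s)\ge ce^{-s},\qquad P\big(|Y(s)|\le\epsilon\sigma(s)\big)\le C\epsilon\sqrt s\;n(s).
$$

*Proof.* Here we use the original units. By Lemma 8(a) and (5.3), $P(|\zeta(s)|>1)\lesssim\theta\sigma(s)^2=o(e^{-s})$. The first claim then follows from (2.6).

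For the second, let $\mathcal U$ be the set of odd indices not presented up to time $s$. Condition on the presentation times and on all examples outside $\mathcal U$. This fixes $J(s)$. For even $\mu$, the only random part of $Y_\mu$ is the sum $\sum_{\nu\in\mathcal U}H_{\mu\nu}b_\nu$ of i.i.d. terms.

For typical even $\mu\neq\mu'$, the unit vectors $a_\mu/\sqrt N$ and $a_{\mu'}/\sqrt N$ are asymptotically orthogonal to each other, to $B$ and to $J(s)$. Their centred sums therefore converge to independent Gaussians of variance

$$
\varsigma^2=\tfrac12\alpha e^{-s}E\,U(s)_-^2\ge c\,\sigma(s)^2,
$$

by Lemma 2(b) and (5.3). The same holds with odd and even exchanged. So the law of $Y(s)$ is a mixture of Gaussians of variance $\varsigma^2$.

Let $F$ be its distribution function, and $\Phi$ that of a standard Gaussian. The function $\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives

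$$
\varsigma F'\le\Phi'(\Phi^{-1}(F))\le CF\sqrt{\log(e/F)} .
$$

Thus $\sqrt{\log(e/F)}$ is $C/\varsigma$-Lipschitz. At $0$ it is at most $C\sqrt s$, so $\log F$ varies by at most $C\epsilon\sqrt s$ on $[-\epsilon\sigma,\epsilon\sigma]$. ∎

Now consider the observable

$$
\Psi(s)=E\big[f(h(s));\,Y(s)\le0\big].
$$

By Lemma 9(a), the closed law (4.1) gives exactly $E[f(X_L);\hat Y_L\le0]=e^{-L/4}\Psi(s)$. We compare this with $\Psi(s+L)$ for $L\le1$, using the coupling of Lemma 8.

The two indicators agree unless the coupling fails or $|Y(s+L)|\le C\theta^{1/3}$. By Lemma 10 this has probability at most $\theta^{4/3+o(1)}$. By Lemma 8(a), at times $s$ and $s+L$, it contributes at most $\theta^{5/4+o(1)}$ to either expectation.

Elsewhere the arguments of $f$ differ by $\lesssim\theta^{1/3}+\theta^{1/2}|X_L|$. This matters only on $\{Y(s)\le0\}$, and so contributes $\lesssim\theta^{4/3}$. Therefore

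$$
|\Psi(s+L)-e^{-L/4}\Psi(s)|\le e^{-5rs/4+o(s)} .
$$

By (5.2) we may multiply by $e^{s/4}$ and sum. For some $\Psi_*\ge0$ this gives

$$
\Psi(s)=\Psi_*e^{-s/4}+O\big(\theta^{5/4+o(1)}\big). \tag{5.4}
$$

It remains to show that $\Psi_*>0$. We claim that $n(s)\ge\theta^{1.01+o(1)}$ along some sequence $s\to\infty$. For $r=1$ this follows from Lemma 10. For $r<1$, the first inequality in (5.1), with $L=s/100$, and Lemma 10 give

$$
\psi\big(1.01s,(1.01s)^2\big)\lesssim n(s)+\theta e^{-s/100}.
$$

Along some sequence the left side is $e^{-1.01rs+o(s)}$. The last term is exponentially smaller, since $r+0.01>1.01r$. This proves the claim.

By Lemma 8(a), $P(|h|>\theta^{-0.01})\lesssim\theta^{1.02}$, which is $o(n(s))$ along this sequence. There

$$
\Psi(s)\ge\tfrac12\,n(s)f(\theta^{-0.01})\ge\theta^{1.025+o(1)} ,
$$

which exceeds the error in (5.4). Hence $\Psi_*>0$. Since $\Psi\lesssim\theta$ by Lemma 8(a), we conclude that

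$$
\Psi(s)\sim\Psi_*e^{-s/4},\qquad \theta=e^{-s/4+o(s)} . \tag{5.5}
$$

### 5.3 Evaluation of the Observables

We work in units of $\sigma(s)$ and put $T=s/100$. Call an event *negligible* if its probability is $o(e^{-(s+T)/4})$. By (5.5), failure of the coupling is negligible, and its error $C\theta^{1/3}$ is $o(e^{-T/2})$.

By Lemmas 8(a) and 10, the events $\{|h|>e^{T/4}\}$ and $\{0<Y(s)\le4Te^{-T/2}\}$ have probability $\lesssim\theta e^{-T/2}$. They are therefore negligible. By Lemma 8(a) and (5.5), the event $G=\{Y(s)\le0,\ |h|\le e^{T/4}\}$ satisfies

$$
E[f(h);G]\asymp e^{-s/4}. \tag{5.6}
$$

**Training error.** Apply Lemma 8 with $L=T$. Up to negligible terms, $E_{\rm t}(s+T)$ lies between $P(\hat z_T\le-e^{-T/2})$ and $P(\hat z_T\le e^{-T/2})$.

The first event occurs on $G$ if $S(0,T-1)$ holds with $|X_{T-1}|\le C$, there is no presentation in $(T-1,T]$, and $X_T\ge1$. By Lemma 9(c) and (5.6), its probability is at least $ce^{-(s+T)/4}$.

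The second event is $\hat Y_T\le(1+X_T)e^{-T/2}$. The case $X_T>T$ is negligible. Otherwise let $k\le2T$ be the smallest of $1,2,4,\dots$ with $X_T\le k$. Outside a negligible event, $G$ then holds, and so does $S(2ke^{-T/2},T_k)$ with $T_k=T-2\log2k$. Also $X_T>k/2$ unless $k=1$.

By the Markov property at $T_k$, Chebyshev's inequality and Lemma 9(c), this has conditional probability at most

$$
Ck^{-2}e^{-T_k/4}f(h)\le Ck^{-3/2}e^{-T/4}f(h).
$$

Summing over $k$ and using (5.6), we obtain

$$
E_{\rm t}(s+T)\asymp e^{-(s+T)/4}. \tag{5.7}
$$

**Final fields.** Apply Lemma 8 with $L=\ell$, and let $s'>s+\ell$. By Lemmas 2(a) and 8(b), the vector $m(s')-m(s+\ell)$ has norm $\lesssim\theta^{1/2}$. By (2.3) and (5.7), its support has limiting fraction at most $\int_{s+\ell}^\infty E_{\rm t}\le\theta^{5/4+o(1)}$.

By (4.3), $|z(s')-z(s+\ell)|\le\theta^{1/3}$ outside a negligible event, uniformly in $s'$. Also $|Z_\ell|=\theta^{1/2}|X_\ell|\le\theta^{1/3}$ outside a negligible event. Letting $s'\to\infty$, we get

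$$
z(\infty)=\hat Y_\ell+o(e^{-T/2})
$$

outside a negligible event.

Put $\kappa=e^{-T/2}$. Lemma 9(c) and (5.6) give $P(\hat Y_\ell\le\kappa)\le Ce^{-(s+T)/4}$.

For the reverse bound, require $G$, $S(0,T)$ and $|X_T|\le C$. The process $Z_{T+\tau}/\kappa$ equals $e^{-\tau}X_T$ plus a Brownian bridge evaluated at time $e^{-\tau}$. With probability at least $\frac12$ it stays below $\frac14$ after a constant time $\tau_0$. With probability $e^{-\tau_0}$ there is no presentation in $(T,T+\tau_0]$. Hence $P(\hat Y_\ell\le\kappa/4)\ge ce^{-(s+T)/4}$.

In the original units, $\kappa/2$ is $\varepsilon=\frac12\sigma(s)e^{-T/2}$, which is of order $e^{-(s+T)/2}$ by (5.3). As $\sigma$ is continuous, every small $\varepsilon$ arises in this way. So

$$
P(z(\infty)\le\varepsilon)\asymp\sqrt\varepsilon . \tag{5.8}
$$

### 5.4 Summary

Lemmas 3 and 5, Proposition 7 and equations (5.3), (5.7) and (5.8) prove the following.

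**Theorem.** *Consider the on-line AdaTron rule (2.1), with unit learning rate, sampling with replacement, a noise-free teacher and inputs uniform on the sphere. Let $\alpha\in(0,\infty)$ and $R_0\in[0,1)$. As $N\to\infty$, the empirical distribution of the $z_\mu$ after $s$ epochs converges in probability to a non-random law $P_s$, and the training error converges to $E_{\rm t}(s)=P_s(z<0)$. As $s\to\infty$, $P_s$ converges to a law $P_\infty$ on $(0,\infty)$. There are positive constants $c,C,D_*$, depending only on $\alpha$ and $R_0$, such that:*

*(i) $ce^{-s/4}\le E_{\rm t}(s)\le Ce^{-s/4}$ for all large $s$;*

*(ii) $e^s\int z_-^2\,dP_s\to D_*$ as $s\to\infty$;*

*(iii) $c\sqrt\varepsilon\le P_\infty\big((0,\varepsilon]\big)\le C\sqrt\varepsilon$ for all small $\varepsilon$.*

In the time units of Coolen and Saad, the training error is of order $e^{-t/4\alpha}$.

## 6 Discussion

We have found the exact long-time exponents of a non-linear on-line rule with a restricted training set, for all $\alpha$. The number of errors decays at a quarter of the rate of the loss. The examples accumulate at the decision boundary with an inverse square root singularity, in the integrated sense of (iii), but they form no $\delta$-peak.

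Coolen and Saad (1998) suggested improving their closure by adding the Green's function to the observables. Lemma 8 shows that for this rule a step of that kind is asymptotically enough: the joint law of $z$ and $\zeta$ closes at large times.

Several questions are not settled here.

*(i) Other learning rates.* For $\eta\ne1$ a correction no longer resets the field to zero. Formula (2.2) then fails, and we expect the exponents to depend on $\eta$.

*(ii) Binary inputs.* We used rotation invariance in Lemmas 2, 3, 6 and 10. We expect the same exponents for binary inputs, but a proof would have to show that the weights remain delocalized.

*(iii) Other orders of presentation.* The scale $e^{-s/2}$ comes from examples which are missed for a long time. There are none in cyclic or batch learning, and our results do not apply there.

*(iv) Finite systems.* Extrapolating $pE_{\rm t}$ suggests that learning stops after a number of epochs of order $\log N$. This lies beyond the order of limits used here.

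## References

Agmon S. (1954), *Canad. J. Math.* **6**, 382

Anlauf J.K. and Biehl M. (1989), *Europhys. Lett.* **10**, 687

Bayati M. and Montanari A. (2011), *IEEE Trans. Inf. Theory* **57**, 764

Candès E.J. and Tao T. (2005), *IEEE Trans. Inf. Theory* **51**, 4203

Celentano M., Cheng C. and Montanari A. (2021), arXiv:2112.07572

Coolen A.C.C. and Saad D. (1998), arXiv:cond-mat/9803062

Coolen A.C.C. and Saad D. (2000), *Phys. Rev. E* **62**, 5444

Davidson K.R. and Szarek S.J. (2001), in *Handbook of the Geometry of Banach Spaces*, vol. 1, 317

El Karoui N. (2010), *Ann. Statist.* **38**, 1

Fan Z. and Wang L. (2026), arXiv:2601.21093

Gerbelot C., Troiani E., Mignacco F., Krzakala F. and Zdeborová L. (2024), *SIAM J. Math. Data Sci.* **6**, 400

Heimel J.A.F. and Coolen A.C.C. (2001), arXiv:cond-mat/0102272

Hoffman A.J. (1952), *J. Res. Nat. Bur. Standards* **49**, 263

Hwang S. and Ikeda H. (2020), *Phys. Rev. E* **101**, 052308

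Leventhal D. and Lewis A.S. (2010), *Math. Oper. Res.* **35**, 641

Luo P. and Wong K.Y.M. (2002), arXiv:cond-mat/0208578

Majumdar S.N. and Bray A.J. (2002), *Phys. Rev. E* **65**, 051112

Motzkin T.S. and Schoenberg I.J. (1954), *Canad. J. Math.* **6**, 393

Rae H.C., Sollich P. and Coolen A.C.C. (1998), arXiv:cond-mat/9811231

Sz.-Nagy B. (1953), *Acta Sci. Math. (Szeged)* **15**, 87

Yang G. (2020), *Tensor Programs III*, arXiv:2009.10685
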